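\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Sharp Coupling Thresholds for $N$-Body Phase Reduction: Time-Varying Networks and Weakly Attracting Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order phase reductions describe coupled oscillators by $N$-body phase equations and are used well beyond weak coupling. We determine where this description ends, in the worst case over networks of all sizes and topologies. First, we consider time-varying networks of analytic oscillators, in a coupling range where they stay in the basin of their limit cycle and are controllable and observable through their coupling channel. One critical coupling strength, characterized by a test on a single oscillator, divides this range. Below it, every network has an exact phase equation on a normally hyperbolic torus, and the $N$-body interactions decay exponentially with graph distance, uniformly in network size. Above it, some network folds distinct phase patterns onto one another, which no phase model of any order can reproduce. Second, we consider fixed networks of oscillators that have one slow amplitude and nonzero shear, with coupling that acts on this amplitude. As the Floquet exponent $\kappa$ tends to zero, the threshold is asymptotic to $|\kappa|/(8\max|H'|)$, where $H$ is the classical interaction function. We apply the results to the complex Ginzburg-Landau (CGL) model and to planar neuron models.
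\end{abstract}

\section{Introduction}

Networks of neural, chemical, and mechanical oscillators are commonly studied by keeping one phase per oscillator \cite{winfree,kuramoto,et}. The classical reduction is first order in the coupling strength. Many behaviors of interest appear only at stronger coupling, and a large literature now computes higher-order corrections, in which pairwise coupling gives rise to $N$-body phase interactions \cite{we,lp,mrp,bbk,gnr,mnb}.

The starting point for this study is the work of Park and Wilson \cite{pw}, who derive such corrections for general networks and weakly attracting limit cycles. Two of their observations suggest that the approach has a limit. In their CGL example, the $k$th amplitude correction carries the factor $\kappa^{-k}$, where $\kappa$ is the slow Floquet exponent. They also report that, among three identical oscillators, two may synchronize while the third drifts, which their phase equations cannot do. Nicks et al.\ \cite{nac} likewise find that keeping an amplitude variable can be more accurate than eliminating it. These findings raise a question that more terms cannot settle: up to what coupling strength does a phase equation exist at all?

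Existing answers are partial. Fenichel's theorem \cite{fenichel} gives an invariant torus for sufficiently small coupling and underlies the rigorous expansions \cite{bbk,gnr}, but it does not say where the reduction ends. Breakdown has been studied for particular pairs of oscillators \cite{ado} and for single kicked oscillators with shear \cite{wy}. Specially designed couplings preserve a phase equation at any strength \cite{yn}. Ma\~n\'e \cite{mane78} proved that an invariant manifold which persists under all $C^1$-small perturbations is normally hyperbolic. His theorem presupposes the manifold, concerns one fixed dimension, and uses perturbations that a change of coupling weights cannot produce. We know of no necessary and sufficient condition for networks with a given oscillator and a given type of coupling.

We obtain such a condition from a network version of Winfree's resetting experiment \cite{winfree}. Start the oscillators on their limit cycles, couple them for a while, uncouple them, and record their asymptotic phases. Any phase equation predicts that different initial patterns give different final patterns. Our first result (Theorem \ref{thm:main}) is that this weak requirement is the only one. If it holds for all time-varying networks up to some strength, then at every smaller strength all networks have exact phase equations, with exponentially decaying $N$-body interactions and constants independent of network size. The resulting threshold is also characterized by a condition on one oscillator. We assume that the oscillators are analytic, stay in their basins, and are controllable and observable through the coupling channel. There is no small parameter, and no amplitude coordinate is truncated.

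Our second result (Theorem \ref{thm:weak}) evaluates the threshold for fixed networks in the regime that motivates \cite{pw}. For oscillators with one slow amplitude and nonzero shear, and coupling that acts on this amplitude, it is
\begin{equation*}
\frac{|\kappa|}{8\max|H'|}\,(1+o(1)),\qquad \kappa\to0,
\end{equation*}
where $H$ is the first-order interaction function. Below this value every network is reducible. Above it, a ring of identical oscillators is not.

Section \ref{sec:bg} gives the definitions. We prove the two theorems in Sections \ref{sec:main} and \ref{sec:weak}, and apply them to the CGL model in Section \ref{sec:cgl} and to neuron models and phase drift in Section \ref{sec:neuron}. Section \ref{sec:disc} discusses related work and limitations.

\section{Background}\label{sec:bg}

\subsection{Networks and Exact Phase Reduction}

Let $\dot X=F(X)$, $X\in\R^n$, have an exponentially stable $T$-periodic solution $Y$, with orbit $\Gamma$ and basin $\mathcal B$. The asymptotic phase $\Theta:\mathcal B\to\T=\R/T\mathbb Z$ is smooth and satisfies $\nabla\Theta\cdot F=1$ and $\Theta(Y(\theta))=\theta$ \cite{guck}. The phase response curve is $Z(\theta)=\nabla\Theta(Y(\theta))$. We apply $Y$ and $\Theta$ to network states componentwise.

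A \emph{network} is a system of any finite size $N$ of the form
\begin{equation}\label{eq:net}
\dot X_i=F(X_i)+U_i,\qquad U_i=\delta_i(t)Q(X_i)+B(X_i)\sum_{j=1}^N a_{ij}(t)\big[S(X_j)-S_0(X_i)\big].
\end{equation}
The weights $a_{ij}$ and the signals $S,S_0$ take values in $\F=\R$ or $\F=\mathbb C$. The map $B(X):\F\to\R^n$ is real-linear, and $\delta_iQ$, with $\delta_i\in\R$, is the heterogeneity. The smooth functions $F,Q,B,S,S_0$ are given once and for all. Chemical synapses have $S_0=0$, while gap junctions and diffusive coupling have $S_0=S$. Both examples in \cite{pw} have this form.

The coefficients $\delta_i,a_{ij}$ are measurable in time. The network has \emph{strength at most $\ve$} if
\begin{equation*}
|\delta_i(t)|\le\ve,\qquad \sum_j|a_{ij}(t)|\le\ve\qquad\text{for all }i,t.
\end{equation*}
It is \emph{fixed} if the coefficients are constant, and \emph{transient} if they vanish outside a bounded interval. We write $d(i,j)$ for graph distance, ignoring directions and counting every weight that is ever nonzero as an edge. Network vectors carry the norm $\|x\|=\max_i|x_i|$. The letters $C,c$ denote positive constants that do not depend on the network or its size.

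An \emph{exact phase reduction} of a network is a family of $C^1$ maps $W_t:\T^N\to\mathcal B^N$, $t\in\R$, with three properties: $\Theta\circ W_t$ is the identity; the flow carries $W_s(\T^N)$ onto $W_t(\T^N)$ for $s\le t$; and $W_t=Y$ if the coefficients vanish before time $t$. On these tori the phases obey the closed equation
\begin{equation}\label{eq:phase}
\dot\theta_i=f_i(\theta,t):=1+\nabla\Theta(X_i)\cdot U_i\big|_{X=W_t(\theta)}.
\end{equation}
A class of networks is \emph{uniformly reducible} if each member has an exact phase reduction, independent of $t$ when the network is fixed, and the following hold with constants $C$ and $\gamma\ge\beta>0$ common to the class.
\begin{itemize}
\item[(R1)] \emph{Attraction.} We have $\|DW_t\|\le C$. Every solution with $X(s)\in\Gamma^N$ satisfies $\|X(t)-W_t(\Theta(X(t)))\|\le Ce^{-\beta(t-s)}$ for $t\ge s$.
\item[(R2)] \emph{Normal hyperbolicity.} Let $x$ solve the variational equation along a solution on the tori, and let $t\ge r$. The distance from $x(t)$ to the tangent space is at most $Ce^{-(\gamma+\beta)(t-r)}\|x(r)\|$. If $x$ is tangent, then $\|x(r)\|\le Ce^{(\gamma-\beta)(t-r)}\|x(t)\|$.
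\item[(R3)] \emph{Decay of $N$-body interactions.} We have $f_i=1+\sum_{k\ge1}f_i^{(k)}$, where $f_i^{(k)}$ involves only the oscillators within distance $k$ of $i$, and
\begin{equation*}
|f_i^{(k)}|\le Ce^{-\beta k},\qquad \sum_j e^{\beta d(i,j)}\left|\frac{\pa f_i}{\pa\theta_j}\right|\le C.
\end{equation*}
The last sum runs over the connected component of $i$.
\end{itemize}

\subsection{Phase Transition Maps}

Take a transient network whose coefficients vanish outside $[s,t]$, and let $\Phi_{s,t}$ be its flow. Its \emph{phase transition map} is
\begin{equation*}
\PP=\Theta\circ\Phi_{s,t}\circ Y:\T^N\to\T^N.
\end{equation*}
An \emph{experiment} is a transient network together with one solution that starts on $\Gamma^N$. We write $\Delta$ for $\det D\PP$ at the initial phases of this solution. Enlarging $[s,t]$ only composes $\PP$ with rotations and leaves $\Delta$ unchanged.

Our solutions will stay in $\mathcal B^N$, so scaling the coefficients to zero shows that $\PP$ is homotopic to the identity. We use three consequences of degree theory.
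\begin{itemize}
\item If $\PP$ is injective, it is an orientation-preserving homeomorphism, so $\Delta\ge0$ everywhere.
\item If $\Delta$ never vanishes, $\PP$ is a covering of degree one, hence a diffeomorphism.
\item If $\Delta<0$ somewhere, we say that $\PP$ \emph{folds}. The local degree $-1$ survives uniformly small perturbations, so $\PP$ is then at positive uniform distance from the set of homeomorphisms.
\end{itemize}
A differential equation on $\T^N$ with unique solutions generates homeomorphisms. A fold therefore excludes every phase model, whatever its order and however it defines phase while the coupling is on. It also excludes approximation by such models to arbitrary accuracy.

\subsection{The Variational Equation}

Along an experiment, the variational equation is
\begin{equation}\label{eq:var}
\dot x_i=J_ix_i+B(X_i)\sum_ja_{ij}y_j,\qquad y_j=DS(X_j)x_j.
\end{equation}
Here $J_i(t)$ is the derivative of the $i$th equation in \eqref{eq:net} with respect to $X_i$, with the incoming signals $S(X_j)$ held fixed. We abbreviate \eqref{eq:var} as $\dot x=Ax$ and call $y$ the \emph{output} of $x$. We write $\Psi(t,r)$ for the propagator, and $\sB,\sS$ for the block diagonal matrices with blocks $B(X_i)$ and $DS(X_i)$.

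Let $E^c$ be the $N$-dimensional space of solutions that are tangent to $\Gamma^N$ before the coupling starts. Let $E^s$ be the space of solutions with $D\Theta\,x=0$ after it ends; this space has codimension $N$. The matrix $D\PP$ takes the initial phase variation of a solution in $E^c$ to its final phase variation. Hence $\Delta\neq0$ exactly when $E^c\cap E^s=\{0\}$, and we then call the experiment \emph{regular}. In that case, let $\Pi(t)$ be the projection onto $E^s(t)$ along $E^c(t)$, and define the Green's function
\begin{equation*}
\G(t,r)=\begin{cases}\Psi(t,r)\Pi(r),&t\ge r,\\ -\Psi(t,r)(I-\Pi(r)),&t<r.\end{cases}
\end{equation*}
For $w$ of bounded support, $\int\G(t,r)w(r)\dd r$ is the unique solution of $\dot x=Ax+w$ that is initially tangent and has zero final phase variation. These definitions also apply to any matrix that differs from $A$ on a bounded time interval.

\section{The Critical Coupling Strength}\label{sec:main}

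In this section $F,Q,B,S,S_0$ are real analytic. We fix $\bar\ve>0$ and make two assumptions about experiments of strength at most $\bar\ve$.

\begin{assumption}\label{as:basin}
All states $X_i(t)$ lie in one compact set $K\subset\mathcal B$.
\end{assumption}

\begin{assumption}\label{as:co}
There are constants $T_0,C_0$ such that, for every experiment, every oscillator $i$, and every interval $I$ of length $T_0$:
\begin{enumerate}
\item[(i)] for each $\xi\in\R^n$, some input with $|u|\le C_0|\xi|$ steers $\dot x=J_ix+B(X_i)u$ from $0$ to $\xi$ during $I$;
\item[(ii)] each solution of $\dot x=J_ix$ satisfies $\max_I|x|\le C_0\max_I|DS(X_i)x|$.
\end{enumerate}
\end{assumption}

Assumption \ref{as:basin} says that phases remain defined. Assumption \ref{as:co} says that the coupling can excite and detect each direction of a single oscillator. By continuity, both hold for some $\bar\ve>0$ whenever the linearization about $Y$ is controllable and observable. Sections \ref{sec:cgl} and \ref{sec:neuron} give models for which the second assumption follows from the first.

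We now describe the test on one oscillator. Let $\gamma\in\R$, and let $\M\subset\mathcal B\times\R^n$ be a compact set containing $\Gamma\times\{0\}$. A \emph{drive} consists of finitely many measurable paths $(X_j(t),x_j(t))\in\M$, together with measurable functions $\delta,a_j,w$ of bounded support that satisfy $|\delta|\le\ve$, $\sum_j|a_j|\le\ve$, and $|w|\le1$. A \emph{response} is a solution on $\R$ of
\begin{equation}\label{eq:test}
\begin{split}
\dot X&=F(X)+\delta Q(X)+B(X)\sum_ja_j\big[S(X_j)-S_0(X)\big],\\
\dot x&=(J+\gamma)x+B(X)\sum_ja_jDS(X_j)x_j+w,
\end{split}
\end{equation}
such that $X\in\Gamma$ and $x$ is tangent to $\Gamma$ at early times, and $\nabla\Theta(X)\cdot x=0$ at late times. Here $J$ is the Jacobian of the first equation. The oscillator \emph{passes the test at strength $\ve$} if, for some $\gamma$ and $\M$, every drive has exactly one response for each initial phase, and this response stays in $\M$.

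\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:basin} and \ref{as:co}, there is $\ve_c\in(0,\bar\ve]$ such that the following statements all hold for $0<\ve<\ve_c$ and all fail for $\ve_c<\ve\le\bar\ve$.
\begin{enumerate}
\item[(a)] Every transient network of strength at most $\ve$ has an injective phase transition map.
\item[(b)] The class of all networks of strength at most $\ve$, time-varying or fixed, is uniformly reducible.
\item[(c)] The oscillator passes the test at strength $\ve$.
\end{enumerate}
Moreover, for $\ve_c<\ve\le\bar\ve$, some transient network of strength at most $\ve$ has a phase transition map that folds.
\end{theorem}

\paragraph{Remarks}
\begin{itemize}
\item The main implication is from (a) to (b). Statement (a) contains no estimate, and says nothing about attraction or about dependence on $N$.
\item The case $\ve_c=\bar\ve$ is allowed. Section \ref{sec:cgl} shows that $\ve_c<\bar\ve$ for the CGL parameters used in \cite{pw}.
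\end{itemize}

The proof passes through the estimate
\begin{equation}\label{eq:green}
\|\G(t,r)\|\le Ce^{-\gamma(t-r)-\beta|t-r|},\qquad\gamma\ge\beta>0.
\end{equation}
We derive it from the absence of folds in Sections \ref{sec:pert}--\ref{sec:gap}, and deduce (b) and (c) from it in Sections \ref{sec:elim} and \ref{sec:test}.

\subsection{Perturbing Through the Weights}\label{sec:pert}

Time shifts and disjoint unions of experiments are experiments of the same strength. Also $\|A(t)\|\le C$ by Assumption \ref{as:basin}, so the norm of a variational solution changes by a bounded factor in bounded time. We first extend Assumption \ref{as:co} to networks.

\begin{lemma}\label{lem:co}
Consider an experiment of strength at most $\bar\ve$ and an interval $I$ of length $T_0$.
\begin{enumerate}
\item[(i)] For each $\xi\in\R^{nN}$, some input with $\|u\|\le C\|\xi\|$ steers $\dot x=Ax+\sB u$ from $0$ to $\xi$ during $I$.
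\item[(ii)] For each solution of $\dot x=Ax$, there are an index $j$ and a closed subinterval of $I$ of length $c$ on which $|y_j|\ge c\max_I\|x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take the input of Assumption \ref{as:co}(i) for each oscillator and subtract $\sum_ja_{ij}y_j$ from it. For (ii), note that $x_i$ differs by at most $C\max_I\|y\|$ from the solution of $\dot x=J_ix$ with the same initial value. Assumption \ref{as:co}(ii) then gives $\max_I\|x\|\le C\max_I\|y\|$. Each $y_j$ has Lipschitz constant at most $C\max_I\|x\|$, which gives the subinterval.
\end{proof}

Changing a weight normally changes the underlying solution. A duplicate of the network cancels this effect.

\begin{lemma}\label{lem:twin}
Consider an experiment of strength at most $\ve$ with variational matrix $A$. Let $e(t)$ be a weight matrix of bounded support with $\sum_j|e_{ij}|\le\eta$. There is an experiment of strength at most $\ve+2\eta$ with variational matrix
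\begin{equation*}
\begin{pmatrix}A+\sB e\sS&-\sB e\sS\\0&A\end{pmatrix}.
\end{equation*}
Its value of $\Delta$ is $\Delta(A+\sB e\sS)\Delta(A)$. If it is regular, then its projection $\Pi$, restricted to the first block, is the projection for $A+\sB e\sS$.
\end{lemma}

\begin{proof}
Add a copy $j'$ of each oscillator $j$, with the same coefficients among the copies and the same initial phases. Give each original oscillator $i$ the extra weight $e_{ij}$ from $j$ and the weight $-e_{ij}$ from $j'$. The added input is $B(X_i)\sum_je_{ij}[S(X_j)-S(X_{j'})]$. It vanishes when both halves follow the original solution, so they do. Differentiation gives the matrix, and the other claims follow from its triangular form.
\end{proof}

\subsection{Probing with One Extra Oscillator}

In the next two lemmas we assume, for some $\ve<\ve_1\le\bar\ve$, that
\begin{equation}\label{eq:nofold}
\Delta\ge0\quad\text{for every experiment of strength at most }\ve_1.
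\end{equation}
Constants may depend on $\ve_1-\ve$. The idea of the first lemma is to let an extra oscillator stimulate the network and then listen to it. A large echo would reverse the phase variation of the extra oscillator and create a fold.

\begin{lemma}\label{lem:probe}
Under \eqref{eq:nofold}, every experiment of strength at most $\ve$ is regular, and $\|\Pi(t)\|\le C$.
\end{lemma}

\begin{proof}
We first prove the bound for a regular experiment. Shift time so that $t=0$, and let $\|\xi\|=1$. Add an uncoupled oscillator, with index $0$, that follows $Y(t)$. Define
\begin{equation*}
y_0(t)=DS(Y(t))\dot Y(t),\qquad z_0(t):\F\to\R,\quad u\mapsto Z(t)\cdot B(Y(t))u.
\end{equation*}
An input $u$ changes the phase variation $Z\cdot x_0$ of this oscillator at the rate $z_0u$. By Assumption \ref{as:co}, neither $y_0$ nor $z_0$ vanishes identically. Both are analytic and periodic, so each has finitely many zeros per period.

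By Lemma \ref{lem:co}(i), a bounded input $u$ on $[-T_0,0]$ steers the variational equation of the original network from $0$ to $\xi$. We may take $u=0$ wherever $|y_0|<c_1$, for a small constant $c_1$. Indeed, this set has small measure, so deleting the input there moves the endpoint by at most $\|\xi\|/2$. Correcting the error repeatedly gives a geometric series. On $[-T_0,0]$ put $e_{i0}=\eta_1u_i/y_0$, where the constant $\eta_1>0$ is chosen so that $|e_{i0}|\le\eta:=(\ve_1-\ve)/2$.

Let $x^s(t)=\Psi(t,0)\Pi(0)\xi$, with output $y^s$. Apply Lemma \ref{lem:co}(ii) to $x^s$ on $[0,T_0]$ to obtain an index $j$ and a subinterval $I'$. On $I'$ choose $e_{0j}$ of modulus $\eta$ with $z_0(e_{0j}y_j^s)=-\eta|z_0||y_j^s|$. Set all other entries of $e$ to zero. The integral of $|z_0|$ over intervals of a given length is bounded below, so
\begin{equation*}
g:=\eta\int_{I'}|z_0|\,|y^s_j|\dd t\ge c\|\Pi(0)\xi\|.
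\end{equation*}

We compute $\Delta$ for the variational equation perturbed by $e$. Solutions that start with $x_0=0$ have their original network components. Next take the solution in $E^c$ that starts with $x_0=\dot Y$ and with network component $-\eta_1\Psi(t,0)(I-\Pi(0))\xi$. Oscillator $0$ receives nothing before time $0$ and sends nothing afterwards. The network component therefore equals $\eta_1x^s$ for $t\ge0$, and has zero final phase variation. The final phase variation of oscillator $0$ is $1-\eta_1g$. After a column operation the transition matrix is thus block triangular, with determinant $\Delta(A)(1-\eta_1g)$. Lemma \ref{lem:twin} and \eqref{eq:nofold} give
\begin{equation*}
\Delta(A)^2(1-\eta_1g)\ge0.
\end{equation*}
Hence $g\le1/\eta_1$, which proves the bound.

Now take any experiment of strength at most $\ve$ and multiply its coefficients by $\lambda\in[0,1]$, keeping the initial phases. The spaces $E^c(t)$ and $E^s(t)$ vary continuously with $\lambda$. The set of $\lambda$ for which the experiment is regular is open and contains $0$. It is closed, because the inequality $\|x^s\|\le C\|x^s+x^c\|$ for $x^s\in E^s(t)$ and $x^c\in E^c(t)$ passes to limits. It therefore contains $1$.
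\end{proof}

\subsection{Separation of Phase and Amplitude Rates}\label{sec:gap}

We next let a phase perturbation in one network resonantly drive an amplitude perturbation in another. The bound on $\Pi$ limits the accumulated response, and this forces a gap between their rates.

\begin{lemma}\label{lem:gap}
Under \eqref{eq:nofold}, the estimate \eqref{eq:green} holds for all experiments of strength at most $\ve$ and all $t,r$, with common constants.
\end{lemma}

\begin{proof}
Take nonzero solutions $x^s\in E^s$ of one experiment and $x^c\in E^c$ of another. Put $t_m=mT_0$ and $\varrho_m=\|x^c(t_m)\|/\|x^s(t_m)\|$.

Let $c$ be the length in Lemma \ref{lem:co}(ii). Form the disjoint union of the time shifts of the second experiment by $kc$, for the integers $k$ with $0\le kc\le T_0$. Its space $E^c$ contains $\tilde x(t)=(x^c(t+kc))_k$. Every closed subinterval of $[t,t+T_0]$ of length $c$ contains one of the points $t+kc$. The output $\tilde y$ of $\tilde x$ therefore satisfies
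\begin{equation*}
\|\tilde y(t)\|\ge c\|x^c(t)\|,\qquad\text{while}\qquad\|\tilde x(t)\|\le C\|x^c(t)\|,
\end{equation*}
at every time $t$.

Fix $M\ge1$. For $0\le m<M$, choose an input $u$ on $[t_m,t_{m+1}]$ that steers the variational equation of the first experiment from $0$ to $\varrho_mx^s(t_{m+1})$. By Lemma \ref{lem:co}(i), we can arrange $\|u(t)\|\le C\|x^c(t_m)\|\le C\|\tilde y(t)\|$. Let $j(t)$ be the first index at which $|\tilde y_j(t)|$ is maximal. Connect oscillator $j(t)$ to each oscillator $i$ of the first experiment with weight
\begin{equation*}
e_{i\,j(t)}(t)=\eta_1u_i(t)/\tilde y_{j(t)}(t).
\end{equation*}
For a small constant $\eta_1$, independent of $M$, the row sums are at most $(\ve_1-\ve)/4$. Apply Lemma \ref{lem:twin}, and then Lemma \ref{lem:probe} at strength $(\ve+\ve_1)/2$. The combined variational equation perturbed by $e$ is regular, with $\|\Pi\|\le C$.

The new links run in one direction, so $(x^s,0)$ belongs to the space $E^s$ of this equation. The solution that starts as $(0,\tilde x)$ belongs to $E^c$. At time $t_M$ it equals $(\eta_1\Sigma_Mx^s(t_M),\tilde x(t_M))$, where $\Sigma_M=\varrho_0+\dots+\varrho_{M-1}$. Consequently
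\begin{equation*}
\Pi(t_M)\big(0,\tilde x(t_M)\big)=-\big(\eta_1\Sigma_Mx^s(t_M),0\big),
\end{equation*}
and taking norms gives $\Sigma_M\le C\varrho_M$. Thus $\Sigma_{M+1}\ge(1+1/C)\Sigma_M$ for every $M$, so
\begin{equation}\label{eq:ratio}
\varrho_M\ge C^{-1}(1+1/C)^{M-1}\varrho_0.
\end{equation}

For $\tau\ge0$ define
\begin{equation*}
g_s(\tau)=\sup\frac{\|x^s(t+\tau)\|}{\|x^s(t)\|},\qquad g_c(\tau)=\sup\frac{\|x^c(t)\|}{\|x^c(t+\tau)\|}.
\end{equation*}
The suprema run over all experiments of strength at most $\ve$, all $t$, and all nonzero solutions in $E^s$ and $E^c$, respectively. Both functions are positive, submultiplicative, and locally bounded. The two experiments above were arbitrary and can be shifted independently. Hence \eqref{eq:ratio} gives $g_s(\tau_0)g_c(\tau_0)<1$ for some $\tau_0>0$. Define $\gamma$ and $\beta>0$ by
\begin{equation*}
g_s(\tau_0)=e^{-(\gamma+\beta)\tau_0},\qquad g_c(\tau_0)=e^{(\gamma-\beta)\tau_0}.
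\end{equation*}
Then $g_s(\tau)\le Ce^{-(\gamma+\beta)\tau}$ and $g_c(\tau)\le Ce^{(\gamma-\beta)\tau}$. An uncoupled oscillator has the periodic solution $\dot Y\in E^c$, so $\gamma\ge\beta$. Together with the bound on $\Pi$, this proves \eqref{eq:green}.
\end{proof}

\subsection{Elimination of Amplitudes}\label{sec:elim}

The next step uses neither analyticity nor Assumption \ref{as:co}. We will use it again in Section \ref{sec:weak}.

\begin{proposition}\label{prop:red}
Consider either all networks or all fixed networks of strength at most $\ve$. Suppose that, whenever one of them is switched on only during an interval $[s,t]$, the resulting experiments keep each oscillator in a compact set $K\subset\mathcal B$, are regular, and satisfy \eqref{eq:green} at times in $[s,t]$. Suppose also that $K$ and the constants are common to all these experiments. Then the class is uniformly reducible.
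\end{proposition}

\begin{proof}
\emph{Construction.} The phase transition maps are diffeomorphisms. Hence $\Phi_{s,t}(\Gamma^N)$ is the image of a $C^1$ map $W_{s,t}$ with $\Theta\circ W_{s,t}$ the identity. Since $E^s(t)=\ker D\Theta$ and $\nabla\Theta\cdot F=1$,
\begin{equation}\label{eq:DW}
DW_{s,t}\,\xi=\big(I-\G(t,t)\big)\big(F(X_i(t))\xi_i\big)_i,
\end{equation}
so $\|DW_{s,t}\|\le C$. The map $W_{s,t}$ is locally Lipschitz in $s$. At Lebesgue points $s$ of the coefficients, the $s$-derivative of $\Phi_{s,t}(Y(p+s))$ is $-\Psi(t,s)U(s)$. Adjusting $p$ to keep the final phases fixed adds a vector in $E^c(t)$ and leaves a vector in $E^s(t)$. Therefore
\begin{equation*}
\pa_sW_{s,t}=-\G(t,s)U(s),\qquad\|\pa_sW_{s,t}\|\le Ce^{-(\gamma+\beta)(t-s)}.
\end{equation*}
The uniform limit $W_t=\lim_{s\to-\infty}W_{s,t}$ exists, and $\|W_t-W_{s,t}\|\le Ce^{-(\gamma+\beta)(t-s)}$. Invariance passes to the limit. If the coefficients vanish before $t$, then $W_t=Y$. For a fixed network, $W_{s,t}$ depends only on $t-s$, so $W_t$ is independent of $t$.

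\emph{Smoothness.} Fix $t$ and $\xi$, and let $s_k\to-\infty$ and $\theta_k\to\theta$. The solutions through $W_{s_k,t}(\theta_k)$ converge, locally uniformly on $(-\infty,t]$, to the solution through $W_t(\theta)$. By \eqref{eq:green}, any limit point $x$ of $DW_{s_k,t}(\theta_k)\xi$ satisfies
\begin{equation*}
D\Theta\,x=\xi,\qquad\|\Psi(r,t)x\|\le Ce^{(\gamma-\beta)(t-r)}\|\xi\|\quad(r\le t).
\end{equation*}
Any $x\in\ker D\Theta$ is a limit of vectors in the spaces $E^s(t)$, and so satisfies
\begin{equation*}
\|x\|\le Ce^{-(\gamma+\beta)(t-r)}\|\Psi(r,t)x\|\quad(r\le t).
\end{equation*}
Apply this to the difference of two limit points and let $r\to-\infty$. The limit point is thus unique and independent of the sequences. It follows that $DW_{s,t}$ converges uniformly, so $W_t$ is $C^1$. This proves (R1), and (R2) is the limit of \eqref{eq:green}.

\emph{Decay.} We use the exponential weights of Combes and Thomas \cite{ct}. Fix $i$, restrict to its connected component, and let $D_\nu=\operatorname{diag}(e^{-\nu d(i,j)})_j$. Distances from $i$ differ by at most one across an edge, so $E=D_\nu AD_\nu^{-1}-A$ has norm at most $C(e^\nu-1)$. The matrix $D_\nu$ preserves both boundary conditions. Hence $\G_\nu=D_\nu\G D_\nu^{-1}$ is the Green's function of $A+E$, and
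\begin{equation*}
\G_\nu(r_1,r_2)=\G(r_1,r_2)+\int_s^t\G(r_1,r)E(r)\G_\nu(r,r_2)\dd r.
\end{equation*}
Let $m$ be the supremum over $[s,t]^2$ of $e^{\gamma(r_1-r_2)+\beta|r_1-r_2|/2}\|\G_\nu(r_1,r_2)\|$. It is finite, and the identity gives $m\le C+C(e^\nu-1)m$. For a small constant $\nu>0$ we conclude that $m\le C$. By \eqref{eq:DW}, $\|D_\nu DW_t\,\xi\|\le C\|D_\nu\xi\|$. Since \eqref{eq:phase} involves only $X_i$ and its neighbors, this proves the derivative bound in (R3) with exponent $\nu$.

For $k\ge1$, multiply the inputs $U_j$ with $d(i,j)\ge k$ by $\lambda\in[0,1]$. These networks belong to the same class, and the bound on $m$ applies to them with the same $D_\nu$. If $U^{\rm far}$ denotes the vector of these inputs before scaling, then
\begin{equation*}
\pa_\lambda W_{s,t}=\int_s^t\G(t,r)U^{\rm far}(r)\dd r,\qquad\|D_\nu\pa_\lambda W_{s,t}\|\le Ce^{-\nu k}.
\end{equation*}
Let $f_i^{[k]}$ be the function \eqref{eq:phase} for $\lambda=0$, and let $f_i^{[0]}=1$. Then $f_i^{[k]}$ involves only oscillators within distance $k$, and $|f_i-f_i^{[k]}|\le Ce^{-\nu k}$. Setting $f_i^{(k)}=f_i^{[k]}-f_i^{[k-1]}$ and replacing $\beta$ by $\min(\beta,\nu)$ completes the proof.
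\end{proof}

\subsection{The Test on One Oscillator}\label{sec:test}

\begin{lemma}\label{lem:test}
Let $\ve\le\bar\ve$. If all experiments of strength at most $\ve$ are regular and satisfy \eqref{eq:green} with common constants, then the oscillator passes the test at strength $\ve$. Conversely, if it passes the test, then all these experiments are regular.
\end{lemma}

\begin{proof}
For the first claim, consider all experiments of strength at most $\ve$ and all $w$ of bounded support with $\|w\|\le1$. Put $x(t)=\int e^{\gamma(t-r)}\G(t,r)w(r)\dd r$, which solves $\dot x=(A+\gamma)x+w$. Let $\M$ be the closure of the set of all pairs $(X_i(t),x_i(t))$. By \eqref{eq:green}, $\M$ is compact and these paths are uniformly Lipschitz in time. Clearly $\M\supset\Gamma\times\{0\}$.

Given a drive, approximate its paths in $L^1$, on an interval containing the supports, by step functions with values in $\M$. On each interval of a sufficiently fine partition, such a step function is uniformly close to the path of one oscillator in a time-shifted experiment. Form the disjoint union of these experiments. Add a new oscillator with heterogeneity $\delta$ and forcing $w$, which at each time listens to the appropriate oscillators with the weights $a_j$. This is an experiment of strength at most $\ve$. The pair $(X,x)$ of the new oscillator is the response to the approximate drive, and it lies in $\M$.

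As the approximation improves, $X$ converges locally uniformly by Gronwall's inequality, and the coefficients of the linear equation in \eqref{eq:test} converge in $L^1$ on bounded intervals. The equation $\dot x=Jx$ of the new oscillator is an invariant block of \eqref{eq:var}, so its projection is bounded by $C$. Its spaces $E^c$ and $E^s$ therefore remain transverse in the limit. The given drive thus has a unique response, which is the limit of the approximate responses and lies in $\M$.

For the converse, take an experiment $X$. Let $X^0$ be the uncoupled solution with the same initial phases. Let $(X_i^{k+1},0)$ be the response to the paths $(X_j^k,0)$, with the coefficients and initial phase of oscillator $i$ and with $w=0$. These Picard iterates stay in $\M$ and converge to $X$ by Gronwall's inequality. Hence $(X_i(t),0)\in\M$ for all $i,t$.

Suppose that $0\ne x\in E^c\cap E^s$. Put $\hat x=e^{\gamma t}x$ and $w=\sB a\sS\hat x$, and scale $x$ so that $\|w\|\le1$. If the paths $(X_j,k\hat x_j)$ lie in $\M$, then $(X_i,(k+1)\hat x_i)$ is the response to them with forcing $w_i$, so it lies in $\M$ too. By induction $\M$ is unbounded, a contradiction.
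\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ve_c$ be the supremum of the $\ve\le\bar\ve$ for which (a) holds. To see that $\ve_c>0$, use coordinates $(\Theta,z)$ near $\Gamma$ in which the uncoupled flow contracts $|z|$ at a uniform rate. For small $\ve$, experiments have $\|z\|=O(\ve)$, and the cone $\|\delta z\|\le\|\delta\Theta\|$ is forward invariant for every $N$. All experiments are then regular.

If $\ve<\ve_c$, then \eqref{eq:nofold} holds for some $\ve_1>\ve$. Lemmas \ref{lem:probe} and \ref{lem:gap} give regularity and \eqref{eq:green}. Proposition \ref{prop:red} gives (b), and Lemma \ref{lem:test} gives (c).

Statement (b) implies (a), because the flow maps $\Gamma^N$ bijectively onto a torus on which $\Theta$ is injective. Statement (c) implies (a) by Lemma \ref{lem:test}. Thus all three fail above $\ve_c$. Finally, if no fold occurred up to some strength $\ve_1\in(\ve_c,\bar\ve]$, Lemma \ref{lem:probe} would give (a) for all $\ve<\ve_1$, contrary to the definition of $\ve_c$.
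\end{proof}

\section{Weakly Attracting Oscillators}\label{sec:weak}

We now compute the threshold for fixed networks when one Floquet exponent is small. Analyticity and Assumptions \ref{as:basin} and \ref{as:co} are not required here. Let $F$ depend smoothly on a parameter $\mu\ge0$.

\begin{assumption}\label{as:slow}
At $\mu=0$, a smooth family of periodic orbits, indexed by a scalar $\psi$ near $0$, fills an embedded cylinder. Each orbit has $n-2$ Floquet multipliers inside the unit circle, and the frequency satisfies $\omega'(0)\ne0$ (nonzero shear). For small $\mu$, the averaged drift along the cylinder, $\dot\psi=\mu\bar g(\psi)$, has $\bar g(0)=0$ and $\bar g'(0)<0$.
\end{assumption}

This setting describes, for example, a spiking neuron with one slow adaptation variable, or a weakly dissipative anharmonic oscillator. For small $\mu>0$ there is a stable limit cycle whose slowest Floquet exponent $\kappa$ is of order $\mu$. Its first-order interaction function for the weight $a$ is
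\begin{equation*}
H_a(\chi)=\frac1T\int_0^TZ(t)\cdot B(Y(t))\,a\big[S(Y(t+\chi))-S_0(Y(t))\big]\dd t.
\end{equation*}
Define
\begin{equation}\label{eq:star}
\Lambda=\max_{|a|=1}\max_\chi|H_a'(\chi)|,\qquad\ve_*=\frac{|\kappa|}{8\Lambda}.
\end{equation}
For real weights, $\Lambda$ is simply $\max|H'|$. We show below that $|\kappa|\Lambda$ has a limit $\Lambda_0$ as $\mu\to0$. The condition $\Lambda_0>0$ says that the averaged effect of the coupling on $\psi$ depends on the phase difference. In that case $\ve_*$ is of order $\kappa^2$.

\begin{theorem}\label{thm:weak}
Suppose that Assumption \ref{as:slow} holds and $\Lambda_0>0$.
\begin{enumerate}
\item[(i)] Let $0<\alpha<1$ and $\alpha/(2-\alpha)<q<1$. For all sufficiently small $\mu>0$, the fixed networks of strength at most $\alpha\ve_*$ are uniformly reducible, and
\begin{equation}\label{eq:q}
\sum_jq^{-d(i,j)}\left|\frac{\pa f_i}{\pa\theta_j}\right|\le C.
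\end{equation}
The constants may depend on $\mu$, but not on the network.
\item[(ii)] Let $\alpha>1$. There is an integer $N$ such that, for all sufficiently small $\mu>0$, some fixed directed ring of $N$ identical oscillators of strength at most $\alpha\ve_*$ has the following two properties. When it is switched on for a suitable time, its phase transition map folds, and the distance of this map from the homeomorphisms is bounded below independently of $\mu$. When it is left on, it has an exponentially stable phase-locked orbit that lies on no normally hyperbolic attracting $N$-torus.
\end{enumerate}
\end{theorem}

\subsection{A Phase Equation with Inertia}

The number $\ve_*$ does not depend on the unit of time, so we take $T=2\pi$. We also reparametrize so that $\mu=|\kappa|$. Appendix \ref{a:nf} gives coordinates, regular at $\mu=0$, in which one oscillator obeys
\begin{equation}\label{eq:nf}
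\dot\phi=1+\psi+\psi^2b_1,\qquad\dot\psi=-\mu\psi+\mu\psi^2b_2,\qquad\dot z=Lz.
\end{equation}
Here $b_1,b_2$ depend on $(\phi,\psi,\mu)$, and the matrix $L$ depends on all variables and satisfies $z\cdot Lz\le-c|z|^2$. Put $\psi=\mu v$. The appendix also shows that, for bounded $v$,
\begin{equation}\label{eq:theta}
\Theta=\phi+v+O(\mu)\quad\text{in }C^1,\qquad Z=\nabla\phi+\mu^{-1}\nabla\psi.
\end{equation}

Let $g_a(\phi,\phi')$ be $\nabla\psi\cdot B\,a[S-S_0]$ on the cycle at $\mu=0$, with receiver at phase $\phi$ and sender at phase $\phi'$. Let $h_a(\chi)$ be the average of $g_a(t,t+\chi)$ over $t$. By \eqref{eq:theta}, $\mu H_a\to h_a$ in $C^1$. Hence
\begin{equation*}
\Lambda_0=\max_{|a|=1}\max_\chi|h_a'(\chi)|,\qquad\ve_*=\frac{\mu^2}{8\Lambda_0}(1+o(1)).
\end{equation*}
Similarly, let $g^Q(\phi)$ be $\nabla\psi\cdot Q$ on the cycle, with average $h^Q$.

Consider a fixed network of strength $O(\mu^2)$, and write $a_{ij}=\mu^2\hat a_{ij}$ and $\delta_i=\mu^2\hat\delta_i$. For a large constant $R$ and small $\mu$, the region where all $|v_i|\le R$ and $|z_i|\le R\mu^2$ is forward invariant. We work in this region. Choose periodic functions, linear in $a$, with $(\pa_\phi+\pa_{\phi'})\tilde g_a=g_a-h_a(\phi'-\phi)$, and choose a periodic $\tilde g^Q$ with derivative $g^Q-h^Q$. The averaging substitution
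\begin{equation}\label{eq:avg}
\tilde v_i=v_i-\mu\Big[\hat\delta_i\tilde g^Q(\phi_i)+\sum_j\tilde g_{\hat a_{ij}}(\phi_i,\phi_j)\Big]
\end{equation}
gives
\begin{equation}\label{eq:inertia}
\begin{split}
\dot\phi_i&=1+\mu\tilde v_i+O(\mu^2),\\
\dot{\tilde v}_i&=\mu\Big[-\tilde v_i+\hat\delta_ih^Q+\sum_jh_{\hat a_{ij}}(\phi_j-\phi_i)\Big]+O(\mu^2),\\
\dot z_i&=Lz_i+O(\mu^2).
\end{split}
\end{equation}
The Jacobians of the remainders have norm $O(\mu^2)$, except that the $z$-derivative in the second line is $O(\mu)$. These bounds are uniform in $N$ because the row sums of the weights are bounded. Each remainder involves only oscillators within distance three of $i$.

\subsection{Below the Threshold}\label{sec:below}

\begin{proof}[Proof of Theorem \ref{thm:weak}(i)]
Switch the network on during $[s,t]$, and let $(\xi,\eta,\zeta)$ be a variation of $(\phi,\tilde v,z)$. We run the argument in two norms: the usual one, and the weighted norm $\max_jq^{d(i,j)}|x_j|$ on the component of a given oscillator $i$. The remainders have bounded range, so their estimates hold in both.

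The coupling contributes $\mu\sum_kh'_{\hat a_{jk}}(\phi_k-\phi_j)(\xi_k-\xi_j)$ to $\dot\eta_j$. In either norm this vector is at most $\mu\ell\|\xi\|$, provided that $\ell>(\alpha/8)(1+1/q)$ and $\mu$ is small. Since $q>\alpha/(2-\alpha)$, we can fix such an $\ell$ with $\ell<1/4$. Put $p=\|\xi\|$ and $m=\|\eta\|+\|\zeta\|$. The contraction of $\zeta$ absorbs the term $O(\mu)\|\zeta\|$, and almost everywhere
\begin{equation}\label{eq:cone}
\dot m\le-\mu m+\mu\ell p+C\mu^2(m+p),\qquad|\dot p|\le\mu m+C\mu^2(m+p).
\end{equation}
The ratio $\varrho=m/p$ therefore satisfies
\begin{equation*}
\dot\varrho\le\mu(\varrho^2-\varrho+\ell)+C\mu^2(1+\varrho)^2.
\end{equation*}
Choose $0<b<1/4$ with $b^2<1/4-\ell$, and put $\varrho_\pm=1/2\pm b$. The right-hand side is negative at $\varrho_\pm$ for small $\mu$. Both cones $m\le\varrho_\pm p$ are thus forward invariant.

A solution in $E^c$ starts with $m=O(\mu)p$, so it stays in the smaller cone. By \eqref{eq:theta}, its phase variation is $\xi+\eta+O(\mu)p$, which has norm at least $p/2$. Hence the experiment is regular. Moreover, $\dot p\ge-\mu(\varrho_-+C\mu)p$ along this solution.

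A nonzero solution in $E^s$ has $m\ge(1-C\mu)p$ at time $t$. It therefore lies outside the larger cone throughout $[s,t]$. Since $1-\ell/\varrho_+>\varrho_+$, \eqref{eq:cone} gives $\dot m\le-\mu(\varrho_+-C\mu)m$.

Finally, if $x=x^c+x^s$ with $x^c\in E^c$ and $x^s\in E^s$, then
\begin{equation*}
m(x^s)\le m(x)+\varrho_-p(x^c)\le m(x)+p(x)+(\varrho_-/\varrho_+)\,m(x^s).
\end{equation*}
So $\Pi$ is bounded. We have proved \eqref{eq:green} with $\gamma=\mu/2$ and $\beta=b\mu/2$. For each $\mu$, the change back to the original coordinates distorts norms by a factor independent of the network. Proposition \ref{prop:red} now applies. In the weighted norm, vectors in $E^c$ are bounded by a constant times their phase variation. Passing to the limit $s\to-\infty$ gives \eqref{eq:q}.
\end{proof}

\subsection{Above the Threshold}

\begin{proof}[Proof of Theorem \ref{thm:weak}(ii)]
Fix $\alpha'$ with $1<\alpha'<\min(\alpha,2)$. Choose a weight $a$ with $|a|=1$ and $\max h_a'=\Lambda_0$, and put $h=\alpha'h_a/(8\Lambda_0)$. There are an even $N$ and an integer multiple $\chi$ of $2\pi/N$ such that
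\begin{equation*}
\ell_0:=h'(\chi)\in(1/8,1/4).
\end{equation*}
Take the ring with $\delta_i=0$ and $a_{i,i+1}=\alpha'\mu^2a/(8\Lambda_0)$, with indices modulo $N$. Its strength is at most $\alpha\ve_*$ for small $\mu$.

Use the slow time $\tau=\mu t$ and subtract $t$ from each phase. By \eqref{eq:inertia} and Gronwall's inequality, solutions starting on $\Gamma^N$ converge on bounded $\tau$-intervals to solutions of
\begin{equation}\label{eq:ring}
\phi_i''+\phi_i'=h(\phi_{i+1}-\phi_i),\qquad\phi'(0)=0.
\end{equation}
Their derivatives with respect to the initial phases converge as well. By \eqref{eq:theta}, the phase transition map converges in $C^1$, up to a rotation, to $\PP_0:\phi(0)\mapsto\phi(\tau)+\phi'(\tau)$.

Start from $\phi_i(0)=i\chi$. The phase differences in \eqref{eq:ring} remain equal to $\chi$, so the linearization is circulant. Its coupling matrix has eigenvalues
\begin{equation*}
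\lambda_k=-\ell_0\big(1-e^{2\pi\mi k/N}\big),\qquad k=0,\dots,N-1.
\end{equation*}
The eigenvalues of $D\PP_0$ are $p_k(\tau)$, where $p_k''+p_k'=\lambda_kp_k$, $p_k(0)=1$, and $p_k'(0)=\lambda_k$. Since $p_0=1$ and $p_{N-k}=\bar p_k$,
\begin{equation*}
\det D\PP_0=p_{N/2}(\tau)\prod_{0<k<N/2}|p_k(\tau)|^2.
\end{equation*}
Now $\lambda_{N/2}=-2\ell_0<-1/4$, so $p_{N/2}$ oscillates and is negative on an interval. The other factors have isolated zeros. Hence $\det D\PP_0<0$ for some $\tau$. The first property follows from the $C^1$ convergence.

For the second property, we seek an orbit of period $2\pi(1-\mu\Omega)$ on which each phase advances by $2\pi$, with $\phi_N(0)=0$. The periodicity condition for $z$ is a contraction, and its solution is $O(\mu^2)$ in $C^1$ as a function of the other unknowns. After division by $2\pi\mu$, the remaining conditions are an $O(\mu)$ perturbation in $C^1$ of
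\begin{equation*}
\tilde v_i=\Omega,\qquad h(\phi_{i+1}-\phi_i)=\tilde v_i.
\end{equation*}
The solution $\phi_i=i\chi$ is nondegenerate because $\lambda_k\ne0$ for $k\ne0$, so it persists. The resulting orbit has $2N$ multipliers $1+2\pi\mu s+o(\mu)$, where
\begin{equation*}
s=\tfrac12\Big(-1\pm\sqrt{1+4\lambda_k}\Big).
\end{equation*}
Its other multipliers stay in a disk of radius less than one.

For $k=0$ the roots are $0$ and $-1$, and the first gives the trivial multiplier. For $k\ne0$, both roots have negative real part exactly when $\operatorname{Re}\lambda_k<-(\operatorname{Im}\lambda_k)^2$. This condition reads $\ell_0(1+\cos(2\pi k/N))<1$, which holds. The orbit is thus exponentially stable.

For each $k\ne N/2$, one root lies strictly on each side of the line $\operatorname{Re}s=-1/2$. For $k=N/2$, the roots are a nonreal pair on that line. In order of decreasing modulus, the $N$th and $(N+1)$th multipliers are therefore complex conjugates for small $\mu$. A normally hyperbolic attracting $N$-torus through the orbit would require their moduli to differ.
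\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item Without remainders or heterogeneity, \eqref{eq:inertia} is the pairwise equation
\begin{equation*}
|\kappa|^{-1}\ddot\phi_i+\dot\phi_i=1+\sum_jH_{a_{ij}}(\phi_j-\phi_i).
\end{equation*}
In this limit, the $N$-body terms come from eliminating an inertia $1/|\kappa|$. This is consistent with the powers of $1/\kappa$ found in \cite{pw}.
\item The decay rate in \eqref{eq:q} is optimal for the limiting equation. Consider a long directed path of strength $\alpha\ve_*$, locked where $H'=\Lambda$. Away from the leading oscillator, the Jacobian $\mathcal J$ of the phase equation in slow time solves $\mathcal J^2+\mathcal J=(\alpha/8)(\mathcal S-I)$, where $\mathcal S$ is the shift. Thus $2\mathcal J+I=((1-\alpha/2)I+(\alpha/2)\mathcal S)^{1/2}$, whose entries at distance $k$ have size $k^{-3/2}(\alpha/(2-\alpha))^k$ up to constants. The range of the interactions diverges as $\alpha\to1$.
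\end{itemize}

\section{Complex Ginzburg-Landau Model}\label{sec:cgl}

In complex notation, with $\sigma>0$, the diffusively coupled CGL model is
\begin{equation*}
\dot X_i=\sigma X_i(1-|X_i|^2)+\mi\big(1+\rho(|X_i|^2-1)\big)X_i+\sum_ja_{ij}(X_j-X_i).
\end{equation*}
Here $\F=\mathbb C$, $Q=0$, $\kappa=-2\sigma$, and $\Theta=\arg X+(\rho/\sigma)\log|X|$. Assumption \ref{as:basin} holds with $\bar\ve=\sigma/5$ and $K=\{1/2\le|X|\le6/5\}$. Indeed, the radial velocity is at least $0.375\sigma-1.7\bar\ve>0$ on the inner circle and at most $-0.528\sigma+2.4\bar\ve<0$ on the outer circle. Assumption \ref{as:co} holds because $B$ and $DS$ are the identity. Theorem \ref{thm:main} therefore applies for all $\sigma$ and $\rho$.

\begin{proposition}
For the CGL model with complex weights,
\begin{equation*}
\ve_c\le\tfrac12\Big(\sqrt{\sigma^2+\rho^2}-|\rho|\Big).
\end{equation*}
For fixed $\rho\ne0$, both $\ve_c$ and $\ve_*$ are asymptotic to $\sigma^2/(4|\rho|)$ as $\sigma\to0$.
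\end{proposition}

\begin{proof}
Take two synchronous oscillators with $a_{12}=a_{21}=\mi\nu/2$, where $|\nu|=2\ve$ and $\nu\rho\le0$. Symmetric perturbations do not feel the coupling. The antisymmetric perturbation $X_{1,2}=e^{\mi t}(1\pm(u+\mi w))$ obeys
\begin{equation*}
\dot u=-2\sigma u+\nu w,\qquad\dot w=(2\rho-\nu)u.
\end{equation*}
The eigenvalues are $-\sigma\pm(\sigma^2-4\ve|\rho|-4\ve^2)^{1/2}$. They are nonreal when $\ve$ exceeds the stated bound. In that case $\Delta=w+(\rho/\sigma)u$, started from $(u,w)=(0,1)$, changes sign as the coupling time increases. This proves the inequality.

The coordinates $\phi=\arg X$ and $\psi=\rho(|X|^2-1)$ put the model in the form \eqref{eq:nf} with $\mu=2\sigma$. We find
\begin{equation*}
g_a(\phi,\phi')=2\rho\operatorname{Re}\big[a\big(e^{\mi(\phi'-\phi)}-1\big)\big],
\end{equation*}
so $\Lambda_0=2|\rho|$ and $\ve_*\sim\sigma^2/(4|\rho|)$. Since $g_a$ depends only on the phase difference, the substitution \eqref{eq:avg} is unnecessary. It was the only step in the cone argument of Section \ref{sec:below} that needed constant weights. That argument therefore gives $\ve_c\ge(1-o(1))\ve_*$, which matches the upper bound.
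\end{proof}

For the values $\sigma=0.1$ and $\rho=0.15$ used in \cite{pw}, we obtain $\ve_c<0.0152<\bar\ve=0.02$. Phase reduction thus fails for some networks while all oscillators are still confined to $K$, far from the phaseless point at the origin.

\section{Neuron Models and Phase Drift}\label{sec:neuron}

Consider an analytic planar neuron model with gap junctions and heterogeneous applied currents,
\begin{equation*}
\dot V_i=F_1(V_i,w_i)+\delta_i+\sum_ja_{ij}(V_j-V_i),\qquad\dot w_i=F_2(V_i,w_i).
\end{equation*}
Suppose that Assumption \ref{as:basin} holds and that $\pa_wF_1$ and $\pa_VF_2$ do not vanish on $K$. The latter condition always holds for the FitzHugh-Nagumo model. We claim that Assumption \ref{as:co} follows.

Write a variation as $(x_V,x_w)$. For (i), the input can make $x_V$ follow any Lipschitz path. The final value of $x_w$ is the integral of $x_V$ against a kernel of one sign that is bounded away from zero, so adding a bump to the path sets it as desired. For (ii), let $m=\max_I|x_V|$ and let $t_0$ be the start of $I$. The second equation gives $x_w(t)=k(t)x_w(t_0)+O(m)$ with $c\le k\le C$. Integrating the first equation gives $x_w(t_0)\int_Ik\,\pa_wF_1\dd t=O(m)$, so $|x_w|\le Cm$. Theorem \ref{thm:main} therefore applies to these neurons over the whole range in which Assumption \ref{as:basin} holds.

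The phase transition map also explains why drift is out of reach of phase models. Suppose that a network is symmetric under the exchange of oscillators $i$ and $j$. Suppose that a solution starts on $\Gamma^N$ with $\theta_i\ne\theta_j$ and that $\theta_i-\theta_j$ drifts without bound. Then $\theta_i=\theta_j$ modulo $T$ at some time. Switch off the coupling at that time. The initial pattern and its exchanged version have the same final phases, so $\PP$ is not injective.

Consequently, under Assumptions \ref{as:basin} and \ref{as:co}, such drift cannot occur below $\ve_c$ in a network of any size. When it does occur, no higher-order correction can recover it. For symmetric phase equations the absence of drift is well known \cite{ab}, and the argument above shows that giving up the symmetry of the model does not help. This supports the suggestion in \cite{pw} that explicit amplitude dynamics are needed for the drift reported there.

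\section{Discussion}\label{sec:disc}

We have identified where the phase description of oscillator networks ends. For time-varying networks satisfying Assumptions \ref{as:basin} and \ref{as:co}, it ends at the first fold of a phase transition map. At any smaller strength, amplitudes are exponentially slaved to phases, and distant oscillators have exponentially small influence. For fixed networks of weakly attracting oscillators with shear, the threshold \eqref{eq:star} can be read off asymptotically from the Floquet exponent and the first-order interaction function.

Several ideas in the proof of Theorem \ref{thm:main} have precedents. The passage from a robust qualitative property to bounds on angles, and then to a gap between rates, follows the strategy of Ma\~n\'e \cite{mane78,mane82}. Ruggiero's theorem \cite{ruggiero}, that metrics robustly free of conjugate points have Anosov geodesic flows, is a close analogue. Controllability is used to study spectra of linearized flows in \cite{ck}, and time-varying perturbations are used to prove the necessity of small-gain conditions in \cite{do}. The new elements here are that no invariant manifold is assumed, that only coupling weights are perturbed, and that the constants do not depend on dimension. The duplicate network, the probe oscillator, and the time-shifted copies make this possible. The test \eqref{eq:test} plays a role for reducibility similar to that of the master stability function for synchrony \cite{pc}.

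For Theorem \ref{thm:weak}, reduced equations with a slow amplitude were studied for weakly dissipative oscillators in \cite{ad}. The overdamping condition $\ell<1/4$ is classical for pendula and damped wave equations \cite{levi,mora}, and the role of shear in destroying invariant curves is central to \cite{wy}. Our contribution is a threshold for the original oscillators that is uniform over all fixed networks, is sharp for each individual coupling with $\Lambda_0>0$, and comes with an explicit decay rate for the $N$-body interactions.

\subsection{Limitations}

Both thresholds are worst cases over networks, and weights of either sign are allowed. A particular network may remain reducible at greater strength. Our results therefore do not invalidate the computations for the specific networks in \cite{pw}.

The folding network in Theorem \ref{thm:main} may be large and may have rapidly varying weights. We prove sharpness within fixed networks only in the limit of Theorem \ref{thm:weak}, and we make no claim at the threshold itself. The test \eqref{eq:test} involves one oscillator but ranges over all drives, so it is a characterization and not a closed formula. We have not verified the assumptions for the thalamic model at the parameters of \cite{pw}.

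Finally, the expansion in (R3) is organized by graph distance. It says nothing about convergence of the power series in $\ve$, and it gives no truncation for all-to-all networks. Theorem \ref{thm:weak} does not cover several slow amplitudes, vanishing shear, or weak attraction caused by a nearby fold of limit cycles.

\appendix

\section{Normal Form for a Weakly Attracting Cycle}\label{a:nf}

We use the following form of Fenichel's theorems \cite{fenichel}. Let a smooth flow have a compact, normally attracting invariant manifold on which tangent vectors grow and decay subexponentially. Then, for each finite $r$, the manifold and its stable foliation persist under sufficiently small smooth perturbations, and they are $C^r$ jointly in the state and the parameter. A boundary is handled by the usual modification of the vector field near it.

Apply this to the cylinder of Assumption \ref{as:slow}, with $r$ large. Choose $(\phi,\psi)$ constant on the stable fibers, and let $z$ be a coordinate along them. Such a coordinate exists because an orientable vector bundle over a cylinder is trivial. Then
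\begin{equation*}
\dot\phi=\omega(\psi)+O(\mu),\qquad\dot\psi=\mu g(\phi,\psi,\mu),\qquad\dot z=Lz,
\end{equation*}
where the first two equations do not involve $z$. An adapted metric on the fibers gives $z\cdot Lz\le-c|z|^2$.

The displacement of $\psi$ over one turn, divided by $\mu$, is $2\pi\bar g(\psi)/\omega(\psi)+O(\mu)$. By the implicit function theorem, the limit cycle is a graph $\psi=\psi_\mu(\phi)=O(\mu)$. Subtract this graph, and reparametrize $\phi$ and rescale time so that $\dot\phi=1$ on the cycle. The right-hand side of the $\psi$-equation is now divisible by $\mu\psi$. Multiplying $\psi$ by a periodic factor $1+O(\mu)$ makes its linear coefficient the constant $\kappa$. Since $\bar g'(0)<0$, we may use $|\kappa|$ as the parameter $\mu$.

The phase equation is now $\dot\phi=1+k(\phi)\psi+O(\psi^2)$. The mean $\bar k$ of $k$ stays away from zero because $\omega'(0)\ne0$. Let $p$ be the periodic solution with mean zero of $p'-\mu p=k-\bar k$, which is regular at $\mu=0$. Replacing $\phi$ by $\phi-p(\phi)\psi$, and then $\psi$ by $\bar k\psi$, gives \eqref{eq:nf}.

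It remains to prove \eqref{eq:theta}. By \eqref{eq:nf}, the time derivative of $\phi+\psi/\mu$ is $1+\psi^2(b_1+b_2)$. With $\psi=\mu v$, it follows that
\begin{equation*}
\Theta=\phi+v+\mu^2\int_0^\infty v(t)^2(b_1+b_2)\dd t,
\end{equation*}
where the integral is taken along the uncoupled solution. For $|v|\le R$ and small $\mu$, we have $|v(t)|\le|v|e^{-\mu t/2}$. A variation $(\xi,\eta)$ of $(\phi,v)$ satisfies $\dot\xi=\mu\eta$ and $\dot\eta=-\mu\eta$, up to errors $O(\mu^2|v(t)|)(|\xi|+|\eta|)$. Hence $|\xi|+|\eta|$ stays bounded by a constant times its initial value. The last term in $\Theta$ and its first derivatives are therefore $O(\mu|v|)$. This proves both statements in \eqref{eq:theta}.

\end{document}
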